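# Pricing Leftover Stock: Periodic Policies for Single-Station Robust Inventory without the Small-Leftover Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi, Han, and Nohadani split a robust inventory problem into subperiods and study the dynamic program (DP) that selects a new affine policy in each one. Their periodic-affine policies solve this DP if leftover stock never constrains the next subperiod. We remove that assumption for their single-station model, in which nonnegative demand ranges over a product of arbitrary polytopes. We solve each subperiod's affine problem at a short list of prices for the opening stock and merge the solutions into one piecewise-affine base-stock policy. Its worst-case profit is always at least the DP value and can be strictly larger. The method runs in polynomial time if the polytopes are given by their vertices or the subperiods have logarithmic length, although computing the DP value itself is #P-hard. The guarantee extends to discounted infinite horizons with identical subperiods of positive total demand. With two stations, computing any policy that attains the DP value is #P-hard.

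## 1. Introduction

A pharmacy that stocks up for a seasonal peak may enter the following quiet weeks with more medicine than it would choose to hold. Its orders during the peak should therefore account for the cost of that surplus. Planning methods that cut the horizon into pieces must pass this cost across the cuts.

Bandi, Han, and Nohadani (2019), henceforth BHN, divide $T$ periods into $N$ subperiods and compute one affine policy for each. Their benchmark is a DP that may choose a different affine policy in every subperiod after every history. Their main result (Theorem 1; we follow the numbering of the arXiv version) states that, for a single station, the resulting *periodic-affine* (PA) policy attains the DP value. It requires their Assumption 1: the stock left by one subperiod never constrains the next. Without this assumption, the PA policy can cost a factor of order $T$ more than the benchmark (Section 5).

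We show that the benchmark can be met without the assumption, still by solving affine problems on single subperiods. The results are as follows.

- *Guarantee.* For a single station with arbitrary polytopes of nonnegative demands, we construct a policy whose worst-case profit is at least the DP value. Its order-up-to levels depend only on demands in the current subperiod. BHN's theorem follows as a corollary.
- *Algorithms.* At most $N(T+1)$ subproblems are needed, and at most $N\lceil\bar d/\underline d\rceil$ if demands lie in $[\underline d,\bar d]$ with $\underline d>0$. The running time is polynomial for polytopes given by vertices and for subperiods of length $O(\log T)$.
- *Limits.* Computing the DP value is #P-hard even for subperiods of length at most three. Our policy avoids this obstacle by leaving the DP's policy class. For two stations, even matching the DP value is #P-hard.

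### 1.1. Literature review

BHN's assumption is a robust counterpart of the condition under which Veinott (1965) proved myopic policies optimal. Affine policies for robust problems were introduced by Ben-Tal et al. (2004). Bertsimas, Iancu, and Parrilo (2010) proved them optimal for scalar systems under box uncertainty, and Iancu, Sharma, and Sviridenko (2013) gave conditions based on lattices and supermodularity. Lu and Sturt (2022) proved that optimal affine policies can be sparse in production-inventory problems with box uncertainty. Murthy and Padmanabhan (2026) obtained affine optimality in distributionally robust control under decomposability conditions. Our result imposes no such structure within a subperiod.

Shapiro (2011) established base-stock optimality in robust inventory by dynamic programming. Robust dual dynamic programming (Georghiou, Tsoukalas, and Wiesemann 2019) refines lower and upper approximations of the cost-to-go until they meet. Halman and Nannicini (2025) gave approximation schemes for budgeted sets, and Daryalal, Arslan, and Bodur (2023) derived Lagrangian bounds. Our priced subproblems generate standard Lagrangian cuts. The new point is that a list of slopes fixed in advance yields a *lower* bound on the DP cost that a policy actually *achieves*.

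Two further ideas have precedents. Charging a unit for the time it stays in stock appears in Levi et al. (2007) and Muharremoglu and Tsitsiklis (2008). Truncated affine rules appear in See and Sim (2010).

**Notation.** Vectors are bold, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. Proofs are in the Appendix.

## 2. Model

We use BHN's single-station model, with backlogging, zero lead time, and no order capacity. The unit purchasing, holding, and penalty costs are $c_S,c_H,c_P\ge0$, with $c_H+c_P>0$. The unit revenue is $r\ge c_S$.

Let $0=t_0<\dots<t_N=T$. Subperiod $I_j=\{t_{j-1}+1,\dots,t_j\}$ has first period $b_j$ and length $L_j$. Demand lies in $\mathcal U=\mathcal U^1\times\dots\times\mathcal U^N$, where each $\mathcal U^j\subset\mathbb R_+^{L_j}$ is a nonempty polytope.

### 2.1. Cost formulation

Let $y_t$ be the net inventory after period $t$, with $y_0=0$. In period $t$ the firm orders up to a level $z_t\ge y_{t-1}$, and then $y_t=z_t-d_t$. For given orders, profit is nondecreasing in cumulative sales, so it is optimal to sell as much as possible. Total purchases are then $\sum_t d_t+y_T$ and total sales are $\sum_t d_t-y_T^-$. Hence profit equals $-\sum_t c_t(z_t,d_t)$, where

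$$c_t(z,d)=h_t(z-d)^++p_t(d-z)^+-\rho_t d.$$

Here $\rho_t=r-c_S$, $(h_t,p_t)=(c_H,c_P)$ for $t<T$, and $(h_T,p_T)=(c_H+c_S,\ c_P+r-c_S)$. Our construction uses only that $h_t,p_t\ge0$ and $h_t+p_t>0$.

### 2.2. DP formulation

A *rule* $\zeta$ for subperiod $j$ specifies levels $\zeta_t$, $t\in I_j$, as functions of the earlier demands in $I_j$, with $\zeta_{t+1}\ge\zeta_t-d_t$ on $\mathcal U^j$. Its *opening level* is the number $w(\zeta)=\zeta_{b_j}$. Let $\Pi_j$ be the set of affine rules. Given a cost $F$ on the closing inventory, define

$$Q_j(\zeta;F)=\sup_{\mathbf d\in\mathcal U^j}\Big[\sum_{t\in I_j}c_t(\zeta_t,d_t)+F(\zeta_{t_j}-d_{t_j})\Big].$$

BHN's DP has value $V_{\rm DP}=-J_1(0)$, where $J_{N+1}=0$ and

$$J_j(y)=\min\{Q_j(\zeta;J_{j+1}):\ \zeta\in\Pi_j,\ w(\zeta)\ge y\}.\tag{1}$$

By backward induction, only the vertices of $\mathcal U^j$ matter, (1) is a linear program, and $J_j$ is convex, nondecreasing, and piecewise linear.

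BHN's algorithm runs forward. It minimizes $Q_j(\zeta;0)$ over $\Pi_j$ subject to $w(\zeta)\ge\theta_{j-1}$, where $\theta_0=0$ and $\theta_{j-1}\ge0$ is the largest stock that the previous rule can leave. Let $V_{\rm PA}$ be the worst-case profit of the resulting policy, and $V_{\rm Aff}$ that of the best affine policy over the whole horizon.

**Assumption 1 (BHN).** The constraint $w(\zeta)\ge\theta_{j-1}$ is inactive for every $j$.

BHN's Theorem 1 says that Assumption 1 implies $V_{\rm Aff}\le V_{\rm PA}=V_{\rm DP}$.

## 3. Priced periodic policies for single-station models

### 3.1. Prices

A surplus unit that is present in period $t$ and stays for $k$ periods costs

$$\sigma_{t,k}=h_t+\dots+h_{t+k-1},\qquad \sigma_{t,0}=0.$$

These numbers are our prices. To bound how many are needed, let $\bar d$ be the largest single-period demand in $\mathcal U$, and put

$$m_{j,k}=\min_{\mathbf d\in\mathcal U}\,(d_{b_j}+\dots+d_{b_j+k-1}),\qquad 1\le k\le T-t_{j-1}.$$

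Let $K_j$ be the number of indices $k$ with $m_{j,k}<\bar d$, and let $K_{N+1}=0$. The sequence $m_{j,k}$ is nondecreasing in $k$, and

$$m_{j,k}=m_{j,L_j}+m_{j+1,k-L_j}\qquad\text{for }k>L_j.\tag{2}$$

Therefore $K_j\le n_j:=L_j+K_{j+1}\le T-t_{j-1}$.

### 3.2. Priced periodic algorithm

**Algorithm 1.** Set $H_{N+1}=0$. For $j=N,\dots,1$, perform the following steps.

*Step 1.* For $k=0,\dots,K_j$, solve

$$f_{j,k}=\min_{\zeta\in\Pi_j}\big[Q_j(\zeta;H_{j+1})-\sigma_{b_j,k}\,w(\zeta)\big].\tag{3}$$

For $K_j<k\le n_j$, put $f_{j,k}=+\infty$.

*Step 2.* Put $a_{j,0}=f_{j,0}$ and

$$a_{j,k}=\min\{f_{j,k},\ a_{j,k-1}-h_{b_j+k-1}\,m_{j,k}\},\qquad 1\le k\le n_j.$$

Define $\ell_{j,k}(y)=a_{j,k}+\sigma_{b_j,k}\,y$ and $H_j=\max_{0\le k\le K_j}\ell_{j,k}$.

*Step 3.* Define *reference rules* $\zeta^0,\dots,\zeta^{n_j}$ for subperiod $j$. If $a_{j,k}=f_{j,k}$, let $\zeta^k$ be the positive part of a minimizer in (3). Otherwise let

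$$\zeta^k_t=\max\Big\{\zeta^{k-1}_t,\ m_{j,k}-\sum_{\tau=b_j}^{t-1}d_\tau\Big\}.$$

Problem (3) is BHN's subproblem with a price on the opening level in place of their constraint, and with a convex closing cost.

**Lemma 1.** *The minima in (3) are finite and attained. Each $\zeta^k$ is a nonnegative rule, and $Q_j(\zeta^k;H_{j+1})\le\ell_{j,k}(w(\zeta^k))$.*

Each reference rule thus meets its target from one particular opening level. To handle other opening inventories, we simulate all reference rules on the observed demands. At the start of period $t\in I_j$, rule $i$ has the remaining cost allowance

$$\alpha^i_t=\ell_{j,i}(w(\zeta^i))-\sum_{\tau=b_j}^{t-1}c_\tau(\zeta^i_\tau,d_\tau).$$

**Definition 1 (Priced periodic policy).** For $t\in I_j$, let $\nu_t=n_j-(t-b_j)$ and

$$g_t(\lambda)=\min_{0\le i\le n_j}(\alpha^i_t-\lambda\zeta^i_t),\qquad B_t=\min_{1\le k\le\nu_t}\frac{g_t(-p_t)-g_t(\sigma_{t,k})}{p_t+\sigma_{t,k}}.$$

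The *priced periodic* (PP) policy sets $z_t=\max\{y_{t-1},\min\{B_t,\bar d\}\}$. Its worst-case profit is $V_{\rm PP}$.

The level $B_t$ is a piecewise-affine function of the earlier demands in the current subperiod. It can be evaluated with $O(n_j^2)$ arithmetic operations per period.

### 3.3. Performance of priced periodic policies

The next lemma is the central step.

**Lemma 2.** *If the PP policy enters subperiod $j$ with inventory $y\le\bar d$, then for every $\mathbf d\in\mathcal U^j$ it ends with $y_{t_j}\le\bar d$, and*

$$\sum_{t\in I_j}c_t(z_t,d_t)+H_{j+1}(y_{t_j})\le H_j(y).$$

Averaging two reference rules would only guarantee the chord between their costs. Lemma 2 guarantees the envelope of the priced lines, which can be lower. The reason is that a one-period Bellman step creates no slope strictly between two consecutive prices.

**Theorem 1.** *For every single-station instance of Section 2, whether or not Assumption 1 holds,*

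$$V_{\rm PA}\le V_{\rm Aff}\le V_{\rm DP}\le -a_{1,0}\le V_{\rm PP}.$$

*More generally, from any subperiod $j$ and any opening inventory $y\le\bar d$, the worst-case remaining cost of the PP policy is at most $H_j(y)\le J_j(y)$.*

*Algorithm 1 solves $\sum_j(K_j+1)\le N(T+1)$ subproblems. If all demands are at least $\underline d>0$, it solves at most $N\lceil\bar d/\underline d\rceil$.*

The policy never holds more than $\bar d$, so the guarantee applies again at every subperiod boundary that it reaches. We do not claim optimality among all non-anticipative policies. The second part of the following corollary shows that any remaining loss arises inside the subproblems.

**Corollary 1.**

(i) *Under Assumption 1, $V_{\rm PA}=V_{\rm Aff}=V_{\rm DP}=-a_{1,0}$.*

(ii) *Suppose that allowing all rules in (3) lowers its value by at most $\varepsilon_j$ for every $k\le K_j$. Then no non-anticipative policy has worst-case profit above $V_{\rm PP}+\sum_j\varepsilon_j$.*

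### 3.4. Computational properties

**Proposition 1.** *For rational data, Algorithm 1 runs in polynomial time if each $\mathcal U^j$ is either the convex hull of a given list of points, or is given by linear inequalities and has $L_j=O(\log T)$.*

The first case covers convex hulls of historical demand paths of any length. For long subperiods described by inequalities, (3) can be solved by cut generation as in BHN, without a polynomial bound.

Solving the DP exactly is much harder than matching its value.

**Theorem 2.** *Computing $V_{\rm DP}$ for a single station is #P-hard under polynomial-time Turing reductions, even if $L_j\le3$ and each $\mathcal U^j$ is the convex hull of at most four given points.*

## 4. Extensions

### 4.1. Multi-station networks

In BHN's networks, sources hold stock and serve sinks along links, and the DP is the vector version of (1). Theorem 3 of their arXiv version asserts that Assumption 1 again gives $V_{\rm PA}=V_{\rm DP}$. This fails when a source serves several sinks.

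**Example 1.** One source serves two sinks. The purchasing cost and both revenues equal 1, the holding cost is 9, and the penalties are 10 and 1. There are two one-period subperiods, with $\mathcal U^1=\{(0,1)\}$ and $\mathcal U^2=[0,1]\times\{0\}$.

The PA levels are $1$ and $1/2$. The first subproblem leaves no stock, so Assumption 1 holds. If the second demand is zero, half a unit is wasted, so $V_{\rm PA}\le-5$. Ordering nothing and then one unit, with priority to the first sink, guarantees a profit of $-2$. The cheap backlog absorbs the safety stock, and $V_{\rm DP}>V_{\rm PA}$.

There is also a computational obstacle, even when the stations share no stock.

**Theorem 3.** *Consider two stations, each with one source and one sink, and one-period subperiods whose uncertainty sets are segments in $\mathbb R^2_+$. It is #P-hard, under polynomial-time Turing reductions, to compute the first orders of a non-anticipative policy with worst-case profit at least $V_{\rm DP}$.*

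Thus Theorem 1 and Proposition 1 cannot both extend to two stations unless #P has polynomial-time algorithms.

### 4.2. Infinite horizon problems

Return to one station. Let every subperiod have length $L$ and the same polytope $\mathcal U^0\subset\mathbb R_+^L$, and discount period $t$ by $\beta^{t-1}$ with $0<\beta<1$. Summation by parts gives the costs of Section 2.1 with

$$(h_t,p_t,\rho_t)=\beta^{t-1}\big(c_H+(1-\beta)c_S,\ \ c_P+(1-\beta)(r-c_S),\ \ r-c_S\big).$$

Now $V_{\rm DP}$ is the supremum of worst-case profit over policies that follow, in each subperiod, an affine rule chosen according to the past.

If $\mathbf 0\notin\mathcal U^0$, all $K_j$ equal the same finite number $K$. For $\mathbf a\in\mathbb R^{K+1}$, put $H^{\mathbf a}(y)=\max_{0\le k\le K}(a_k+\sigma_{1,k}y)$. Let $\mathcal M(\mathbf a)=(a_{1,k})_{k\le K}$ be the output of Steps 1 and 2 with $H_2=\beta^LH^{\mathbf a}$.

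**Theorem 4.** *Suppose $\mathbf 0\notin\mathcal U^0$. Then $\mathcal M$ is a contraction of modulus $\beta^L$ in the maximum norm. Its fixed point $\mathbf a^*$ defines a PP policy that uses the same level functions in every subperiod and satisfies $V_{\rm DP}\le-a^*_0\le V_{\rm PP}$.*

## 5. Discussion: What the prices gain

**Comparison with PA policies.** Let $r=c_S=0$ and $c_H=c_P=1$. Take one-period subperiods with $\mathcal U^1=[0,1]$ and $\mathcal U^j=\{0\}$ for $j\ge2$. BHN's algorithm chooses the level $1/2$ throughout, at cost $T/2$. Ordering $1/(T+1)$ and later clearing any backlog costs at most $T/(T+1)$. By Theorem 1, the PP policy costs less than 1.

**Comparison with the DP.** Let $c_H=0$ and $c_P=r=c_S=1$, so that only backlog and final stock are charged. Take $T=4$ and

$$\mathcal U^1=[0,3],\qquad \mathcal U^2=\operatorname{conv}\{(0,0,3),(1,3,0),(2,4,0)\}.$$

Describe a rule for subperiod 2 by its cumulative supply, including the opening stock. Choose supply $2$, then $2+2d_2$, then the affine function of $(d_2,d_3)$ with values $3,4,6$ at the three vertices. This rule has zero cost. Since $m_{2,3}=3$, Step 2 gives $H_2(y)\le(y-3)^+$. The level $z_1=3$ then gives $a_{1,0}\le0$, so $V_{\rm PP}=0$.

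Now suppose a DP policy has worst-case cost $\eta$. Then $z_1\ge3-\eta$. After $d_1=0$, the cumulative supply in period 3 is affine in $d_2$. It is at least $3-\eta$ at $d_2=0$ and at least $6-\eta$ at $d_2=2$, hence at least $9/2-\eta$ at $d_2=1$. Total demand at the vertex $(1,3,0)$ is 4, so $\eta\ge1/2-\eta$. Therefore $V_{\rm DP}\le-1/4<V_{\rm PP}$.

## 6. Conclusions

For a single station with a product of demand polytopes, a short list of holding-cost prices carries enough information between subperiods to match or exceed BHN's dynamic program. No condition on leftover stock is needed. With two stations, matching the DP exactly is #P-hard, and it remains open which approximate guarantees pricing can give in networks.

## Appendix

Step 2 gives $\ell_{j,k}\le\ell_{j,k-1}$ on $(-\infty,m_{j,k}]$. Since $m_{j,k}$ is nonnegative and nondecreasing in $k$, three properties follow.

- **(H1)** $H_j\ge a_{j,0}$, with equality on $(-\infty,0]$.
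- **(H2)** For $1\le k\le T-t_{j-1}$, the slope of $H_j$ on $(-\infty,m_{j,k})$ is at most $\sigma_{b_j,k-1}$.
- **(H3)** $H_j=\max_{0\le k\le n_j}\ell_{j,k}$ on $(-\infty,\bar d]$, because $m_{j,k}\ge\bar d$ for $k>K_j$.

Within subperiod $j$, write $b=b_j$ and $D_t=d_b+\dots+d_t$, with $D_{b-1}=0$. Every rule satisfies $\zeta_t\ge w(\zeta)-D_{t-1}$. We set $a_{N+1,0}=0$ and $\ell_{N+1,0}=0$.

### A. Proof of Lemma 1

*Attainment.* Fix $k\le K_j$. In the first $\min\{k,L_j\}$ periods, use

$$c_t(\zeta_t,d_t)\ge h_t(w(\zeta)-D_t)-\rho_td_t.$$

In the other periods, use $c_t\ge-\rho_td_t$. Also $H_{j+1}\ge\ell_{j+1,(k-L_j)^+}$, because $k-L_j\le K_{j+1}$. Adding these bounds shows that $Q_j(\zeta;H_{j+1})-\sigma_{b,k}w(\zeta)$ is bounded below independently of $\zeta$. Thus (3) is a feasible, bounded linear program.

*Positive parts.* Suppose $a_{j,k}=f_{j,k}$, with minimizer $\zeta$. Since $d_t\ge0$,

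$$\zeta_{t+1}^+\ge(\zeta_t-d_t)^+\ge\zeta_t^+-d_t,$$

so $\zeta^+$ is a rule. Raising a negative level to zero does not increase $c_t$, and by (H1) it does not change the closing cost. Hence

$$Q_j(\zeta^+;H_{j+1})\le Q_j(\zeta;H_{j+1})=\ell_{j,k}(w(\zeta))\le\ell_{j,k}(w(\zeta^+)).$$

*Raised rules.* In the remaining case, $a_{j,k}=a_{j,k-1}-h_{b+k-1}m$ with $m=m_{j,k}$, and we use induction on $k$. The maximum of two rules is a rule, so $\zeta^k$ is a nonnegative rule. Put $w=w(\zeta^{k-1})$ and $w'=w(\zeta^k)=\max\{w,m\}$. Then

$$0\le\zeta^k_t-\zeta^{k-1}_t\le w'-w.$$

Whenever the two levels differ, $\zeta^k$ ends period $t$ with inventory $m-D_t$. For $t\ge b+k-1$ this inventory is nonpositive, so $c_t$ does not increase. For earlier $t$, it increases by at most $h_t(w'-w)$.

Suppose the last levels differ. If $k\le L_j$, the closing cost is unchanged by (H1). If $k>L_j$, then $m-D_{t_j}\le m_{j+1,k-L_j}$ by (2). By (H2), the closing cost then increases by at most $\sigma_{t_j+1,k-L_j-1}(w'-w)$.

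In all cases the total increase is at most $\sigma_{b,k-1}(w'-w)$. Therefore

$$Q_j(\zeta^k;H_{j+1})\le\ell_{j,k-1}(w')\le\ell_{j,k}(w'),$$

where the last step uses $\ell_{j,k}(w')-\ell_{j,k-1}(w')=h_{b+k-1}(w'-m)\ge0$. ∎

### B. Proof of Lemma 2

Fix $\mathbf d\in\mathcal U^j$. For $t\in I_j$, let $\Lambda_t=\{-p_t\}\cup\{\sigma_{t,k}:1\le k\le\nu_t\}$, and define

$$G_t(z)=\max_{\lambda\in\Lambda_t}\,[g_t(\lambda)+\lambda z],\qquad F_t(x)=\min_{z\ge x}G_t(z).$$

Within this proof, put $F_{t_j+1}=H_{j+1}$ and $\nu_{t_j+1}=K_{j+1}$. The definition of $g_t$ gives

$$G_t(\zeta^i_t)\le\alpha^i_t\qquad\text{for all }i.\tag{4}$$

*Shape of $F_t$.* To the left of $B_t$, the function $G_t$ equals its line of slope $-p_t$. To the right, it equals the maximum of its other lines, which have nonnegative slopes. Hence $F_t(x)=G_t(\max\{x,B_t\})$.

All $\zeta^i_t$ are nonnegative, so $g_t$ is nonincreasing and $B_t\ge0$. It follows that $F_t$ is convex, piecewise linear, and constant on $(-\infty,0]$, with slopes in $\{\sigma_{t,k}:0\le k\le\nu_t\}$. By (H1), this description also holds for $t=t_j+1$.

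*One period.* Consider the convex piecewise-linear function

$$\phi_t(z)=c_t(z,d_t)+F_{t+1}(z-d_t).$$

For $z<d_t$ its slope is $-p_t$. For $z>d_t$ its slopes have the form $h_t+\sigma_{t+1,k}=\sigma_{t,k+1}$ with $k+1\le\nu_t$. So all its slopes lie in $\Lambda_t$.

We claim that $\phi_t(\zeta^i_t)\le\alpha^i_t$ for every $i$. For $t=t_j$ this follows from Lemma 1. For $t<t_j$, the inequality $\zeta^i_{t+1}\ge\zeta^i_t-d_t$ and (4) give

$$F_{t+1}(\zeta^i_t-d_t)\le G_{t+1}(\zeta^i_{t+1})\le\alpha^i_{t+1}=\alpha^i_t-c_t(\zeta^i_t,d_t),$$

which proves the claim.

Let $\gamma+\lambda z$ be any affine piece of $\phi_t$. By convexity and the claim, $\gamma+\lambda\zeta^i_t\le\alpha^i_t$ for all $i$, so $\gamma\le g_t(\lambda)$. Since $\lambda\in\Lambda_t$, we conclude that $\phi_t\le G_t$ everywhere.

Put $z'=\max\{y_{t-1},B_t\}$. Either $z_t=z'$ or $d_t\le\bar d\le z_t\le z'$. Since $\phi_t$ is nondecreasing on $[d_t,\infty)$,

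$$c_t(z_t,d_t)+F_{t+1}(y_t)=\phi_t(z_t)\le\phi_t(z')\le G_t(z')=F_t(y_{t-1}).$$

Summing over $t\in I_j$ bounds the left side of the lemma by $F_b(y)$.

*The opening value.* Let $\gamma+\sigma_{b,k}x$ be an affine piece of $F_b$, where $k\le\nu_b=n_j$. At $w=w(\zeta^k)$, inequality (4) gives

$$\gamma+\sigma_{b,k}w\le F_b(w)\le G_b(w)\le\alpha^k_b=\ell_{j,k}(w).$$

Thus $\gamma\le a_{j,k}$. By (H3), $F_b(y)\le H_j(y)$ for $y\le\bar d$.

Finally, $y_{t-1}\le\bar d$ implies $y_t\le z_t\le\bar d$. ∎

### C. Proof of Theorem 1

A PA policy has affine levels, and hence affine orders $z_t-z_{t-1}+d_{t-1}$. Once the earlier demands are fixed, an affine policy follows an affine rule in each subperiod. Thus $V_{\rm PA}\le V_{\rm Aff}\le V_{\rm DP}$, as BHN observed.

We prove $H_j\le J_j$ by backward induction, starting from $H_{N+1}=J_{N+1}=0$. For $\zeta\in\Pi_j$ with $w(\zeta)\ge y$, and $k\le K_j$,

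$$Q_j(\zeta;H_{j+1})\ge f_{j,k}+\sigma_{b_j,k}w(\zeta)\ge\ell_{j,k}(y).\tag{5}$$

Since $J_{j+1}\ge H_{j+1}$, maximizing over $k$ and minimizing over $\zeta$ gives $J_j(y)\ge H_j(y)$.

Summing Lemma 2 over subperiods $j,\dots,N$ bounds the remaining cost of the PP policy by $H_j(y)$. Taking $j=1$ and $y=0$, where $H_1(0)=a_{1,0}$, completes the chain of inequalities.

For the counts, $K_j\le T$ always holds. If demands are at least $\underline d>0$, then $m_{j,k}\ge k\underline d$, so $K_j+1\le\lceil\bar d/\underline d\rceil$. ∎

### D. Proof of Corollary 1

(i) Under Assumption 1, convexity shows that each PA rule minimizes $Q_j(\cdot\,;0)$ over all of $\Pi_j$. So $-V_{\rm PA}=\sum_j\min_{\Pi_j}Q_j(\cdot\,;0)$. By (H1),

$$a_{j,0}\ge\min_{\Pi_j}Q_j(\cdot\,;0)+a_{j+1,0}.$$

Hence $-a_{1,0}\le V_{\rm PA}$, and Theorem 1 gives the equalities.

(ii) Fix a non-anticipative policy and a history that enters subperiod $j$ with inventory $y$. The policy then follows a rule $\zeta$ with $w(\zeta)\ge y$. As in (5), $Q_j(\zeta;H_{j+1})\ge H_j(y)-\varepsilon_j$. Choose demands subperiod by subperiod, arbitrarily close to attaining these suprema, and add the inequalities. The policy's worst-case cost is at least $a_{1,0}-\sum_j\varepsilon_j$. Now use $-a_{1,0}\le V_{\rm PP}$. ∎

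### E. Proof of Proposition 1

The numbers $\bar d$ and $m_{j,k}$ are obtained by linear optimization.

If $\mathcal U^j$ is the convex hull of listed points, convexity allows us to impose the constraints of (3) only at those points, with one epigraph variable per point and period. If $\mathcal U^j$ is given by inequalities, expand the cost as a maximum of $2^{L_j}(K_{j+1}+1)$ expressions that are affine in $\mathbf d$, and dualize each robust inequality. In both cases (3) is a linear program of polynomial size.

The intercepts $a_{j+1,k}$ occur only on its right-hand side. Thus $f_{j,k}$ equals an affine expression in these intercepts, whose coefficients come from an optimal dual vertex. The encoding length of those coefficients is bounded by a fixed polynomial in the original input length. When the intercepts are written over a common denominator, their length therefore grows by at most a fixed polynomial per subperiod. All the linear programs have polynomial encoding length. ∎

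### F. Proof of Theorem 2

For positive integers $u_1,\dots,u_n,v$, counting the vectors $\mathbf x\in\{0,1\}^n$ with $\mathbf u^\top\mathbf x\le v$ is #P-hard (see Dyer and Frieze 1988). This count equals $\Psi(v+1)-\Psi(v)$, where

$$\Psi(v)=\sum_{\mathbf x\in\{0,1\}^n}(v-\mathbf u^\top\mathbf x)^+.$$

It therefore suffices to compute $\Psi(v)$. Put $W=\sum_iu_i$.

Take $c_H=0$, $c_S=1$, and $r=c_P=2$. Then $\rho_t=1$, $h_T=1$, and $(h_t,p_t)=(0,2)$ for $t<T$. Let $\mu_j$ be the least total demand in subperiods $j,\dots,N$. The path with that demand shows that $\hat J_j:=J_j+\mu_j\ge0$. For $\eta\ge0$, define the nondecreasing function

$$Y_j(\eta)=\sup\{y:\hat J_j(y)\le\eta\}.$$

The last subperiod is one period with known demand $R$, chosen below. Thus $Y_N(\eta)=R+\eta$.

*A gadget.* For $u\ge0$ and $A\ge1$, put $M=2(A+u)+1$ and

$$\mathcal T(u,A)=\operatorname{conv}\{(0,0,1),\ (1,0,0),\ (0,1,u),\ (1,1,M-2)\}.$$

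Suppose that $\mathcal U^j=\mathcal T(u,A)$ and that $Y=Y_{j+1}$ satisfies $Y(0)\ge0$. We claim that

$$Y_j(\eta)=1+Y(\eta)+\min\{0,\ Y(\eta+u)+\eta/2-A\}\tag{6}$$

whenever the right side is at least 2.

Index the vertices by their first two coordinates, $\omega\in\{00,10,01,11\}$. Their total demands $D_\omega$ are $1,1,1+u,M$. Let $S_\omega$ be the opening stock plus all three orders at vertex $\omega$. An affine rule satisfies

$$S_{00}+S_{11}=S_{10}+S_{01}.$$

Apart from shortage costs in the first two periods, the cost-to-go at $\omega$, increased by $\mu_j$, is

$$2(D_\omega-S_\omega)^++\hat J_{j+1}(S_\omega-D_\omega)-(D_\omega-1).$$

Since $\hat J_{j+1}$ vanishes on $(-\infty,0]$, this is at most $\eta$ exactly when

$$\tfrac12(D_\omega+1-\eta)\le S_\omega\le D_\omega+Y(\eta+D_\omega-1).\tag{7}$$

If $\hat J_j(y)\le\eta$, some affine rule satisfies (7), with $y\le S_{10}$ and $y\le S_{00}=S_{10}+S_{01}-S_{11}$. The upper bounds on $S_{10},S_{01}$ and the lower bound on $S_{11}$ prove "$\le$" in (6).

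Conversely, set $S_{10}$ and $S_{01}$ to their upper bounds in (7), and put

$$S_{11}=\max\{S_{01},\tfrac12(M+1-\eta)\},\qquad S_{00}=S_{10}+S_{01}-S_{11}.$$

Then $S_{00}$ equals the right side of (6), we have $2\le S_{00}\le S_{10}\le S_{01}\le S_{11}$, and (7) holds at all four vertices. Open at level $S_{00}$, order nothing in the second period, and order $S_\omega-S_{00}$ in the third. This is an affine rule with no shortage in the first two periods. Hence (6) holds.

*The instance.* Put

$$E_i=4^i(1+W+2v),\qquad R=E_n+2,\qquad A_i=R+2E_{i-1}.$$

Going backward from the last subperiod, use the sets $\mathcal T(0,R+3v/2),\mathcal T(u_1,A_1),\dots,\mathcal T(u_n,A_n)$. Denote their functions $Y_j$ by $Z_0,\dots,Z_n$. By (6),

$$Z_0(\eta)=1+R+\eta-\tfrac32(v-\eta)^+.$$

Let $W_i=u_{i+1}+\dots+u_n$. We show by induction that $|Z_i-R|\le E_i$ on $[0,W_i]$. This is clear for $i=0$. For $i\ge1$ and $\eta\in[0,W_i]$, the induction hypothesis gives $Z_{i-1}(0)\ge2$ and

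$$-3E_{i-1}\le Z_{i-1}(\eta+u_i)+\eta/2-A_i\le0.$$

So the right side of (6) is within $E_i$ of $R$, and in particular is at least 2. This completes the induction and shows that

$$Z_i(\eta)=Z_{i-1}(\eta)+Z_{i-1}(\eta+u_i)+1+\eta/2-A_i\qquad\text{on }[0,W_i].$$

Unrolling gives $Z_n(0)=\gamma-\frac32\Psi(v)$. The constant $\gamma$ is computed in polynomial time by running the same recursion from the affine function $1+R+\eta$.

Finally, prepend one period with demand set $[0,2q]$, where $q\ge0$. For a first level $z$ to achieve $\hat J_1(0)=0$, demand $0$ requires $z\le Z_n(0)$. Given this, demand $2q$ requires exactly $z\ge q$. Thus $V_{\rm DP}=\mu_1$ if and only if $q\le Z_n(0)$. Since $2Z_n(0)$ is an integer in $[0,4R]$, bisection on $q$ determines $\Psi(v)$ with polynomially many evaluations of $V_{\rm DP}$. ∎

### G. Proof of Theorem 3

The second station will hedge the first, as in binomial option replication (Cox, Ross, and Rubinstein 1979). This turns the worst case into an expectation of the kind that makes stochastic inventory control #P-hard (Halman et al. 2009).

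Keep $\mathbf u,v,W,\Psi$ from Appendix F. Put $u_0=M=v+W$ and $\psi=2^{-n}\Psi(v)$. Station 1 has $c_H=0$, $c_P=2$, and $r=c_S=1$. Station 2 has $c_H=c_P=1$ and $r=c_S=0$. In periods $t=0,\dots,n$, demand is $(\xi_tu_t,\ (1+\xi_t)M)$ with $\xi_t\in[0,1]$. In period $n+1$, it is $(W,M)$. Let

$$C^*=\tfrac12\big((n+1)M+\psi\big).$$

*A policy of cost at most $C^*$.* Station 1 orders $M$ in period 0 and afterward uses the base-stock level $W$. It is never short. Its only cost is its final stock,

$$X(\boldsymbol\xi)=\Big(v-\sum_{t=0}^nu_t\xi_t\Big)^+\in[0,M].$$

Let $\hat X$ be the multilinear interpolation of $X$ from $\{0,1\}^{n+1}$. Convexity gives $X\le\hat X$. Define $\Delta_t$ by

$$\hat X(\xi_0,\dots,\xi_t,\tfrac12,\dots,\tfrac12)-\hat X(\xi_0,\dots,\xi_{t-1},\tfrac12,\dots,\tfrac12)=\Delta_t\,(\xi_t-\tfrac12).$$

Then $\Delta_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, and $|\Delta_t|\le M$.

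Station 2 uses the level $(3M+\Delta_t)/2\in[M,2M]$ for $t\le n$, and the level $M$ in the last period. These levels are feasible because its leftover never exceeds $M$. By convexity in $\xi_t$, its cost in period $t\le n$ is at most $M/2-\Delta_t(\xi_t-\frac12)$. The total cost of both stations is therefore at most

$$X(\boldsymbol\xi)+\tfrac12(n+1)M-\hat X(\boldsymbol\xi)+\hat X(\tfrac12,\dots,\tfrac12)\le C^*.$$

With one-period subperiods the DP admits this policy, so $V_{\rm DP}\ge-C^*$.

*The first orders are forced.* Consider any non-anticipative policy with worst-case cost at most $C^*$, and let its first orders be $(z,z')$. Draw $\boldsymbol\xi$ uniformly from $\{0,1\}^{n+1}$. Conditional on the past, station 2 has expected cost at least $M/2$ in each period $t\le n$. Station 1 has expected cost at least

$$(M-z)^++\tfrac12\,\mathbb E\Big(z-W-\sum_{t=1}^nu_t\xi_t\Big)^+.$$

This equals $\psi/2$ at $z=M$ and is strictly larger elsewhere. Hence $z=M$. Conditioning on $\xi_0=0$ and on $\xi_0=1$ now gives

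$$(z'-M)+\tfrac12nM+\psi\le C^*,\qquad(2M-z')+\tfrac12nM\le C^*.$$

Therefore $z'=(3M-\psi)/2$, which reveals $\Psi(v)$. ∎

### H. Proof of Theorem 4

The attainment argument in Appendix A works for arbitrary intercepts, so $\mathcal M$ is finite everywhere. It is monotone and satisfies $\mathcal M(\mathbf a+s\mathbf 1)=\mathcal M(\mathbf a)+\beta^Ls\mathbf 1$. These two properties make it a $\beta^L$-contraction in the maximum norm (Blackwell 1965).

Put $H_j=\beta^{(j-1)L}H^{\mathbf a^*}$. By scaling, these functions satisfy Steps 1 and 2 for every $j$, with the same reference rules and level functions. Lemmas 1 and 2 involve only one step of the recursion, so they apply. For every demand path and every $n$, the PP policy satisfies

$$\sum_{t\le nL}c_t(z_t,d_t)+H_{n+1}(y_{nL})\le a^*_0.$$

Its levels lie in $[0,\bar d]$, so $|y_t|\le\bar d$ and $H_{n+1}(y_{nL})\to0$. Hence $V_{\rm PP}\ge-a_0^*$.

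Now fix any policy admitted by the DP. In each subperiod, choose a demand vector attaining $Q_j(\zeta;H_{j+1})$ for the rule $\zeta$ that the policy follows. By (5), along this path,

$$\sum_{t\le nL}c_t(z_t,d_t)\ge a^*_0-H_{n+1}(y_{nL})\ge a^*_0-\beta^{nL}\big(a^*_0+Kh_1y_{nL}^+\big).$$

If the total cost is infinite, it exceeds $a_0^*$. Otherwise the holding costs are summable, so $\beta^{t}h_1y_t^+\to0$ and the right side tends to $a_0^*$. In both cases the cost is at least $a_0^*$, so $V_{\rm DP}\le-a_0^*$. ∎
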